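# On Independent Discrete Features, Bounded Networks Certified with Few Additive Pieces Are Close to Shallow Additive Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley interactions of a neural network can be certified by splitting the coalition space into pieces on which the value function is nearly affine. Certified training makes this cheaper in practice, and we characterise how far any training can go. Consider a model with outputs in $[-1,1]$. Draw the input and the baseline independently from a product distribution in which every feature value has probability at least $1/q$. Suppose feature splitting into $N$ affine pieces approximates the resulting games with mean squared error $e$, averaged over input and baseline. We prove that the model is then within mean squared error $4e+\delta$ of a single decision tree with additive leaves. For fixed $q$ and $\delta$, its depth is $O\big((\log N)^{\log_2 q+O(\sqrt{\log q})}\big)$, whatever the dimension and architecture. The factor $4$ and the leading term $\log_2 q$ are both optimal. Conversely, the games of such a tree of depth $D$ have exact decompositions into $2^D$ pieces. We also give a two-neuron regression task on $d$ uniform bits for which every accurate predictor needs $2^{\Omega(d)}$ feature-split pieces at constant tolerance.

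## 1 Introduction

VeriDAP (Anonymous, 2026), which extends the verified SHAP algorithm of Boetius et al. (2026), bounds Shapley interactions using a *decomposition into additive pieces* (DAP). A DAP partitions the coalitions into subcubes and encloses the value function between two affine functions on each. The number of pieces is therefore a lower bound on the running time. The VeriDAP paper proves that exact computation is #P-hard for two ReLU neurons, and concludes that tractability has to come from training. In its experiments, certified training often tightens the bounds substantially at a small loss of accuracy.

This leaves open which functions can be trained into a certifiable form. The hardness theorem does not answer this, because it concerns particular networks at exponentially small error. The definition of a DAP does not answer it either. A DAP describes one input and one baseline, so a network might have a small DAP for every such pair, each splitting on different features, and still have no simple global description.

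**Our contributions.** We show that this cannot happen for bounded models on independent features over a fixed alphabet, when baselines come from the data distribution.

**A global tree from local certificates.** If the games of such a model have accurate decompositions into $N$ pieces on average, then the model is close to one decision tree with additive leaves, of depth polylogarithmic in $N$ (Theorem 3.1). It suffices that the decompositions certify a narrow interval for a single Shapley value or interaction (Corollary 3.2). The result is unconditional and holds for every verifier and every rule for choosing the feature to split.

**The optimal exponent.** For feature splitting on uniform $q$-valued features, the depth is at most $\log N$ to the power $\log_2 q+O(\sqrt{\log q})$, up to a factor depending on $q$ and the additive error. A network with two hidden layers shows that the power $\log_2 q$ is necessary. The factor $4$ lost in squared error is also necessary (Theorem 4.1).

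**A limit on training.** In the same setting, a bounded regression task has arbitrarily accurate predictors with quasi-polynomial DAPs exactly when it has arbitrarily accurate additive trees of polylogarithmic depth (Corollary 5.1). For one two-neuron task, every accurate predictor needs exponentially many feature-split pieces (Proposition 5.2).

## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$ and $\mathbb B^d=\{0,1\}^d$. Logarithms have base $2$ unless indicated. Norms without a subscript are $L^2$ norms under the relevant probability distribution. The letter $C$ denotes absolute constants.

### 2.1 Random Games

Let $f:\Omega\to\mathbb R$ be a model on a finite product $\Omega=\Omega_1\times\dots\times\Omega_d$. An input $\mathbf x$ and a baseline $\mathbf y$ define the *game*
$$v^f(\mathbf s)=f(\mathbf z),\qquad z_i=\begin{cases}x_i&\text{if }s_i=1,\\ y_i&\text{if }s_i=0,\end{cases}\qquad \mathbf s\in\mathbb B^d .$$
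We draw $\mathbf x\sim\mu=\bigotimes_i\mu_i$ and $\mathbf y\sim\nu=\bigotimes_i\nu_i$ independently. The coalition $\mathbf s$ has independent Bernoulli($p$) entries, where $p\in[\frac14,\frac34]$. The masked input $\mathbf z$ then has law
$$\pi=\bigotimes_i\pi_i,\qquad \pi_i=p\mu_i+(1-p)\nu_i .$$
Throughout, we assume that **every element of $\Omega_i$ has $\pi_i$-probability at least $1/q$**, where $q\ge2$. We put
$$\theta=\min(p,1-p),\qquad \rho=1-\theta,\qquad \ell=\log_{1/\rho}q .$$

The main case is $\nu=\mu$, where baselines come from the data distribution and $\pi=\mu$ for every $p$. A fixed baseline corresponds to a point mass $\nu$. At $p=\frac12$ we have $\theta^{-2}=4$ and $\ell=\log q$.

### 2.2 Decompositions and Additive Trees

A DAP of a game $v$ is a partition of $\mathbb B^d$ into subcubes, together with bounds $\underline v\le v\le\overline v$ that are affine on each subcube. Its *gap* is $\omega=\overline v-\underline v$. It is *$\varepsilon$-approximate* if $\omega\le\varepsilon$ everywhere. A *tree DAP* is one whose pieces are the leaves of a binary decision tree on $\mathbf s$. Every DAP produced by VeriDAP is a tree DAP.

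An *additive tree* is a decision tree on $\mathbf z$ whose nodes branch on the value of one feature and whose leaves carry functions $\sum_i T_i(z_i)$.

**Definition 2.1 (Local and Global Error).** Let
$$\mathrm{loc}_N(f)=\mathbb E_{\mathbf x,\mathbf y}\min_g\|v^f-g\|^2,\qquad \mathrm{tree}_D(f)=\min_T\|f-T\|^2 .$$
Here $g$ ranges over functions that are affine on each leaf of some binary tree with at most $N$ leaves. The function $T$ ranges over additive trees of depth at most $D$, and its error is measured under $\pi$.

In $\mathrm{loc}_N$, the tree may depend arbitrarily on $(\mathbf x,\mathbf y)$. Since $\mathbb E\|v^f-v^F\|^2=\|f-F\|^2$ for any two models,
$$\big|\sqrt{\mathrm{loc}_N(f)}-\sqrt{\mathrm{loc}_N(F)}\big|\le\|f-F\|.\tag{1}$$

## 3 From Local Decompositions to a Global Tree

Our main result says that the two errors of Definition 2.1 control each other. Appendix A gives complete proofs of all results.

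**Theorem 3.1 (Local-to-Global Theorem).** *In the setting of Section 2.1, let $f:\Omega\to[-1,1]$, $N\ge2$ and $\delta\in(0,1)$. Then*
$$\mathrm{tree}_D(f)\le\theta^{-2}\,\mathrm{loc}_N(f)+\delta\qquad\text{for}\qquad D=\big(C\delta^{-2}\log(N/\delta)\big)^{\ell+C\sqrt\ell}.$$
*Moreover:*

1. *For uniform binary features with $\nu=\mu$ and $p=\frac12$, the exponent can be taken to be $10$.*
2. *If $\mathrm{loc}_N$ allows arbitrary partitions into at most $N$ subcubes, the bound holds with $\log^2(N/\delta)$ in place of $\log(N/\delta)$.*
3. *Conversely, every game of an additive tree of integer depth $D$ has an exact tree DAP with at most $2^D$ pieces. In particular, $\mathrm{loc}_{2^D}(f)\le\mathrm{tree}_D(f)$.*

*Proof Sketch.* We split $f$ on influential features until a smoothed version of it has none left on most leaves. A hypercontractive inequality shows that the games at such a leaf have no influential players. For these games, a shallow tree of affine pieces is hardly better than one affine function. Finally, nearly affine games force the model to be nearly additive on the leaf.

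We next pass from approximation errors to certificates. Call an interval for a Shapley interaction index (SII) *derived from a DAP* if it contains that index for every game between $\underline v$ and $\overline v$. Shapley values are the indices of singletons. The intervals of Anonymous (2026, Theorem 3.2) are of this kind, since their proof uses only the enclosure.

**Corollary 3.2 (Certificates).** *Let $\nu=\mu$, $f:\Omega\to[-1,1]$, $N\ge2$ and $\delta\in(0,1)$. Suppose each game of $f$ is given a tree DAP with at most $N$ pieces.*

1. *If all these DAPs are $\varepsilon$-approximate, then $\mathrm{tree}_D(f)\le\varepsilon^2+\delta$, with $D$ as in Theorem 3.1 for $\ell=\log q$.*
2. *If intervals derived from them for some SII have expected width at most $\varepsilon$, then $\mathrm{tree}_D(f)\le32\varepsilon+\delta$ for $D=(C\delta^{-2}\log(N/\delta))^{C\log q}$.*

*Item 2 also holds for the marginal value function with an independent background sample from $\mu$, provided its affine bounds are averages of per-baseline bounds, as in VeriDAP.*

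*Proof Sketch.* The width of a derived interval is at least the mean gap, integrated over $p$. The mean gap bounds the local error.

## 4 Tightness Analysis

Two features of Theorem 3.1 might look like artefacts of the proof: the exponent grows with the alphabet, and the error grows by a factor of $4$. Both are necessary.

**Theorem 4.1 (Optimality).** *Let $\nu=\mu$ be uniform and $p=\frac12$.*

1. *Fix an integer $q\ge2$. For all large $k$, there is a ReLU network $f:\{0,\dots,q-1\}^d\to\{0,1\}$ with two hidden layers and $d=kq^k$ such that*
$$\mathrm{loc}_N(f)\le1/k\ \text{ for }\ \log N=\lceil k^2(2-1/q)^k\rceil,\qquad \mathrm{tree}_D(f)\ge1/9\ \text{ for }\ D\le q^k/100 .$$
*Hence the exponent in Theorem 3.1 must be at least $\log q/\log(2-1/q)>\log q$.*
2. *For every $c<4$ there is $\delta>0$ such that, for every $D$, some $f:\{-1,1\}^d\to[0,1]$ has $\mathrm{tree}_D(f)>c\,\mathrm{loc}_1(f)+\delta$.*

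*Proof Sketch.* Item 1 uses a tribes function. It has $q^k$ blocks, but only about $(2-1/q)^k$ of them can be activated by mixing a given input and baseline. Item 2 uses a nearly quadratic function, whose pairwise terms keep a quarter of their energy in a random game.

The best exponent is therefore $(1+o(1))\log q$ as $q\to\infty$.

## 5 Limits of Training

Let $f^*:\Omega\to[-1,1]$ be the regression function of a task, so that $\|F-f^*\|^2$ is the excess squared risk of a predictor $F$. We place no restriction on the size, range or training of $F$.

**Corollary 5.1 (Accuracy of Certifiable Predictors).** *Let $\nu=\mu$ and $p=\frac12$. Suppose $\|F-f^*\|\le\xi$, and every game of $F$ has an $\varepsilon$-approximate tree DAP with at most $N$ pieces. Then an additive tree of the depth given in Theorem 3.1 has excess risk at most $(2\xi+\varepsilon)^2+\delta$.*

*Consequently, for a family of tasks with fixed $q$, the following are equivalent:*

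1. *For every $\varepsilon>0$, there are predictors of excess risk at most $\varepsilon$ whose games all have $\varepsilon$-approximate tree DAPs with $2^{(\log d)^{O(1)}}$ pieces.*
2. *For every $\varepsilon>0$, there are additive trees of excess risk at most $\varepsilon$ and depth $(\log d)^{O(1)}$.*

For a specific task, the same tools can give a fully exponential bound.

**Proposition 5.2 (A Two-Neuron Task).** *Let $\nu=\mu$ be uniform on $\{-1,1\}^d$, and let*
$$f^*(\mathbf z)=\mathrm{ReLU}(A+1)-\mathrm{ReLU}(A),\qquad A=d^{-1/2}\textstyle\sum_i z_i .$$
*There is $c>0$ such that the following holds for all large $d$. If $\|F-f^*\|\le c$ and every game of $F$ has a $c$-approximate tree DAP with at most $N$ pieces, then $N\ge2^{cd}$.*

*Proof Sketch.* Resampling $t$ adaptively chosen players moves a game of $f^*$ by only $O(\sqrt{t/d})$. Yet these games are, on average, a constant distance from affine.

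The obstacle here is the form of the certificate. Each game of $f^*$ depends only on two counts of players, so its Shapley values are explicit sums of polynomially many terms.

## 6 Related Work

**Certified Explanations.** The closest lower bound for DAPs is Corollary C.22 of Anonymous (2026). It applies to all algorithms, but assumes $\mathrm{FP}\ne\#\mathrm P$, requires exponentially small width, and concerns chosen networks. Our bounds apply only to DAPs, but hold unconditionally, at constant tolerance, and for every predictor of the task. Bordt & von Luxburg (2023) relate Shapley interactions to generalised additive models. Additive trees are a form of the model trees of Quinlan (1992).

**Random Restrictions.** The closest mathematical result we know is due to Eldan, Wigderson & Wu (2023). They show that random restrictions of a monotone Boolean function with constant variance and small influences have large decision-tree depth. Their proof combines hypercontractivity with the inequality of O'Donnell, Saks, Schramm & Servedio (2005), and we use the same combination. On uniform bits, our games are random restrictions that leave each variable free with probability $\frac12$. Theorem 3.1 needs neither monotonicity nor small influences, allows real outputs, approximation and affine leaves, and determines the leading dependence on the alphabet. Their result also covers much smaller fractions of free variables.

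**Local-to-Global Theorems.** Dinur & Golubev (2019) show that an $\mathbb F_2$-valued function that is nearly affine on cubes spanned by two random points is close to a direct sum. This is an analogue of our one-piece case. Blanc, Lange & Tan (2022) use noisy influences to reconstruct a tree for a function already assumed to be globally close to one.

**Proof Techniques.** Our splitting procedure is the regularity lemma of O'Donnell, Servedio, Tan and Wan, written up by Jones (2016). Tribes are due to Ben-Or & Linial (1985). Lemma A.2 is a counterpart, for coordinate-wise mixing, of the finite-space hypercontractive bounds of Wolff (2007). See O'Donnell (2014) for background on Fourier analysis over product spaces.

## 7 Limitations and Future Work

**Asymptotic Bounds.** Our constants are large, and the results give no numerical prediction for the experiments of Anonymous (2026). For uniform bits, the best exponent lies between $1.7$ and $10$. For arbitrary subcube partitions, our leading exponents differ by a factor of two.

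**Fixed Baselines.** With a fixed baseline, Theorem 3.1 describes the model on masked inputs only. This is unavoidable. For $\mathbf x\in\{-1,1\}^d$, $\mathbf y=\mathbf 0$ and any $f_0$, the model $f_0(\mathbf z)\prod_i|z_i|$ agrees with $f_0$ on all data. Its games vanish except at the full coalition, so they have exact tree DAPs with $d+1$ pieces. Slack et al. (2020) exploit the same freedom off the data distribution to mislead SHAP.

**Scope.** We assume independent discrete features and measure errors on the scale of the output range. We do not treat dependent features, or certificates that use more than affine enclosures on subcubes. The converse shows that small DAPs exist, and does not show that a given verifier finds them.

## 8 Conclusion

For bounded models on independent features over a fixed alphabet, with baselines drawn from the data, having small DAPs is approximately the same as being a shallow additive tree. In this setting, training can make DAP certification efficient at negligible error only on tasks that such trees already solve.

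## References

Anonymous. Towards tractable, provably exact Shapley interactions and beyond in neural networks. Submitted to ICLR 2027, 2026.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *FOCS*, 1985.

G. Blanc, J. Lange, and L.-Y. Tan. Reconstructing decision trees. In *ICALP*, 2022. arXiv:2012.08735.

M. Blum and R. Impagliazzo. Generic oracles and oracle classes. In *FOCS*, 1987.

D. Boetius, S. Bassan, G. Katz, S. Leue, and T. Sutter. Verified SHAP: Provable bounds for exact Shapley values of neural networks. In *ICML*, 2026. arXiv:2605.24084.

S. Bordt and U. von Luxburg. From Shapley values to generalized additive models and back. In *AISTATS*, 2023.

I. Dinur and K. Golubev. Direct sum testing: The general case. arXiv:1904.12747, 2019.

R. Eldan, A. Wigderson, and P. Wu. An optimal "it ain't over till it's over" theorem. In *STOC*, 2023. arXiv:2208.03450.

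C. Jones. A noisy-influence regularity lemma for Boolean functions. arXiv:1610.06950, 2016.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

J. R. Quinlan. Learning with continuous classes. In *Australian Joint Conference on Artificial Intelligence*, 1992.

D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In *AIES*, 2020.

P. Wolff. Hypercontractivity of simple random variables. *Studia Mathematica*, 180(3), 2007.

# Appendix

## A Proofs

Appendices A.1 to A.3 establish three ingredients, which Appendix A.4 combines into Theorem 3.1. The remaining sections prove the consequences and examples. Trees never query a coordinate twice on one path.

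### A.1 The Spectrum of a Random Game

Let $\chi(s)=(s-p)/\sqrt{p(1-p)}$. The products $\prod_{i\in U}\chi(s_i)$, for $U\subseteq[d]$, form an orthonormal basis for games. We write $\hat v(U)$ for the coefficients of $v$, and $v^{\le k}$, $v^{\ge k}$ for its parts of degree at most and at least $k$.

For $\phi:\Omega_i\to\mathbb R$, define
$$K_i\phi=p\,\phi(x_i)+(1-p)\,\phi(y_i),\qquad J_i\phi=\sqrt{p(1-p)}\,\big(\phi(x_i)-\phi(y_i)\big).$$
Then $\phi(z_i)=K_i\phi+\chi(s_i)J_i\phi$, and so
$$\langle\phi,\psi\rangle=\mathbb E[K_i\phi\,K_i\psi]+\mathbb E[J_i\phi\,J_i\psi].\tag{2}$$
If $\phi$ has mean zero under $\pi_i$, independence of $x_i$ and $y_i$ gives
$$\mathbb E(K_i\phi)^2=p^2\,\mathrm{Var}_{\mu_i}\phi+(1-p)^2\,\mathrm{Var}_{\nu_i}\phi\le\rho\|\phi\|^2 .$$
Hence $\mathbb E(J_i\phi)^2\ge\theta\|\phi\|^2$ for such $\phi$, while $J_i1=0$.

Choose an orthonormal basis $\phi_{i,0}=1,\phi_{i,1},\dots$ of $L^2(\pi_i)$ that diagonalises the form $\mathbb E[J_i\phi\,J_i\psi]$. Its eigenvalues satisfy $\theta_{i,0}=0$ and $\theta_{i,a}\in[\theta,1]$ for $a\ne0$.

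We expand models as $F=\sum_{\mathbf a}\hat F(\mathbf a)\prod_i\phi_{i,a_i}$. The degree $|\mathbf a|$ is the number of non-zero entries of $\mathbf a$. Thus $F^{\le1}$ is the projection of $F$ onto additive functions.

**Lemma A.1 (Spectral Thinning).** *For every model $F$ and integer $k\ge0$,*
$$\mathbb E\|(v^F)^{\ge2}\|^2\ge\theta^2\|F^{\ge2}\|^2,\qquad \mathbb E\|(v^F)^{\le k}\|^2\le\frac{k+1}{\theta}\sum_{\mathbf a}\frac{\hat F(\mathbf a)^2}{|\mathbf a|+1}.$$

*Proof.* We have
$$\widehat{v^F}(U)=\sum_{\mathbf a}\hat F(\mathbf a)\prod_{i\in U}J_i\phi_{i,a_i}\prod_{i\notin U}K_i\phi_{i,a_i}.$$
By (2), both forms are diagonal in our basis. Independence across coordinates therefore gives
$$\mathbb E\,\widehat{v^F}(U)^2=\sum_{\mathbf a}\hat F(\mathbf a)^2\prod_{i\in U}\theta_{i,a_i}\prod_{i\notin U}(1-\theta_{i,a_i}).\tag{3}$$
For fixed $\mathbf a$, the product is the law of a random set $U$ that keeps each element of the support of $\mathbf a$ independently with probability at least $\theta$. If $|\mathbf a|\ge2$, then $|U|\ge2$ with probability at least $\theta^2$. This proves the first bound.

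For the second, $|U|$ stochastically dominates $B\sim\mathrm{Bin}(|\mathbf a|,\theta)$, and
$$\Pr[B\le k]\le(k+1)\,\mathbb E\frac1{B+1}\le\frac{k+1}{\theta(|\mathbf a|+1)}.\qquad\square$$

### A.2 Hypercontractivity of Mixing

Let $KG(\mathbf x,\mathbf y)=\mathbb E_{\mathbf s}\,G(\mathbf z)$, so that $K=\bigotimes_iK_i$. Call a pair $(m,r)$ with $2\le r<m$ *admissible* if $\|K_iG\|_m\le\|G\|_r$ for every $i$ and every $G:\Omega_i\to[0,\infty)$.

For an admissible pair,
$$\|KG\|_m\le\|G\|_r\qquad\text{for all }G:\Omega\to[0,\infty).\tag{4}$$
This is the usual tensorisation. Write $K=K_1\otimes K'$ and apply, in order, the one-coordinate bound, Minkowski's inequality for $r\le m$, and induction:
$$\|KG\|_m\le\big\|\,\|K'G\|_{r,z_1}\big\|_{m,\mathrm{rest}}\le\big\|\,\|K'G\|_{m,\mathrm{rest}}\big\|_{r,z_1}\le\|G\|_r .$$

**Lemma A.2 (Admissible Pairs).** *Let $m\ge9$ be an integer and $\ell'\ge\max(\ell,2m^2)$. Then $(m,r)$ is admissible for*
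$$\frac1r=\frac1m+\frac{m-5}{m\ell'} .$$
*For uniform bits with $\nu=\mu$ and $p=\frac12$, the pair $(3,2)$ is admissible.*

*Proof.* For uniform bits, scale $G$ to take the values $1\pm c$. Then
$$\mathbb E(K_iG)^3=1+\tfrac32c^2\le(1+c^2)^{3/2}=\|G\|_2^3 .$$

For the general case, put $\gamma=m-r$, $\alpha=\rho^{\ell'}\le1/q$ and $w=\rho^{m-1}$. Using $\rho\le\frac34$, we have
$$\gamma=\frac{r(m-5)}{\ell'}\le\frac12,\qquad \alpha^{\gamma/r}=\rho^{m-5},\qquad w\le(3/4)^8<\frac19 .$$
Normalise $\mathbb E_{\pi_i}G^r=1$. Then $U:=G^r$ has mean $1$ and takes values in $[0,1/\alpha]$.

*Step 1: reduction to one variable.* Let $b_1$, $b_0$ and $b$ be the $L^{m-1}$ norms of $G$ under $\mu_i$, $\nu_i$ and $\pi_i$. Then $b\le1$, and the power mean inequality gives
$$pb_1+(1-p)b_0\le b,\qquad pb_1^m+(1-p)b_0^m\ge b^m .$$
Expand $(K_iG)^m$ binomially. By independence, each mixed term is a product of moments of order at most $m-1$, which we bound by powers of $b_1$ and $b_0$. This yields
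$$\mathbb E(K_iG)^m\le\big(pb_1+(1-p)b_0\big)^m+p^m\big(\mathbb E_{\mu_i}G^m-b_1^m\big)+(1-p)^m\big(\mathbb E_{\nu_i}G^m-b_0^m\big).$$
The last two brackets are non-negative, and $p^m\le wp$ and $(1-p)^m\le w(1-p)$. Hence
$$\mathbb E(K_iG)^m\le w\,\mathbb E_{\pi_i}G^m+(1-w)b^m\le w\,\mathbb E_{\pi_i}G^m+(1-w)b^{m-1}=\mathbb E\,\psi(U),$$
where $\psi(U)=wU^{m/r}+(1-w)U^{(m-1)/r}$.

*Step 2: a tangent bound.* We claim that, on $[0,1/\alpha]$,
$$\psi(U)\le1+\kappa(U-1),\qquad \kappa:=\psi'(1)=\frac{m-1+w}{r}\ge\frac23 .\tag{5}$$
The sign of $\psi''(U)$ is the sign of
$$wm\gamma\,U^{1/r}-(1-w)(m-1)(1-\gamma).$$
This expression increases with $U$ and is negative at $U=1$. So $\psi$ is concave up to some $U_0>1$ and convex afterwards. Concavity proves (5) on $[0,U_0]$. By convexity, it remains only to check $U=1/\alpha$. There, using $1-\gamma\ge\gamma$,
$$\alpha\,\psi(1/\alpha)=w\alpha^{-\gamma/r}+(1-w)\alpha^{(1-\gamma)/r}\le\rho^4+\rho^{m-5}\le\tfrac23\le\alpha+\kappa(1-\alpha).$$
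This proves (5). Taking expectations gives $\mathbb E\,\psi(U)\le1$, as required. $\square$

### A.3 Splitting Games Without Influential Players

Fix a binary tree of depth at most $t$. Let $\mathbf s'$ be $\mathbf s$ with all coordinates queried on its path resampled independently. Let $\mathbf s^{(i)}$ be $\mathbf s$ with coordinate $i$ resampled. For a game $u$, define
$$\Gamma(u)=\|u(\mathbf s)-u(\mathbf s')\|,\qquad \beta(u)=\max_i\mathbb E\,|u(\mathbf s)-u(\mathbf s^{(i)})| .$$

**Lemma A.3 (Affine Leaves).** *Let $u,v:\mathbb B^d\to[-1,1]$, and let $g$ be affine on each leaf of the tree. Then*
$$\|v-g\|^2\ge\|v^{\ge2}\|^2-4\|(v-u)^{\le t+1}\|-2\Gamma(u),\qquad \Gamma(u)^2\le2t\,\beta(u).$$

*Proof.* We may take $g$ to be the orthogonal projection of $v$ onto the functions that are affine on each leaf. Then $\|g\|\le1$, $\langle v,g\rangle=\|g\|^2$, and $g$ has degree at most $t+1$.

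On a leaf $L$, write $g$ as an affine function $g_L$ of the free coordinates, and regard $g_L$ as a function on the whole cube. Let $L$ be the random leaf containing $\mathbf s$, and put $\bar g=\mathbb E_L\,g_L$. This function is affine, and $\|\bar g\|^2\le\mathbb E_L\|g_L\|^2=\|g\|^2$.

The vector $\mathbf s'$ has the law of $\mathbf s$ and is independent of $L$. Also $g(\mathbf s)=g_L(\mathbf s')$. Hence $\mathbb E[u(\mathbf s')g(\mathbf s)]=\langle u,\bar g\rangle$, and
$$\langle u,g-\bar g\rangle=\mathbb E\big[(u(\mathbf s)-u(\mathbf s'))\,g(\mathbf s)\big]\le\Gamma(u).$$
The function $g-\bar g$ has degree at most $t+1$ and norm at most $2$. Therefore
$$\begin{aligned}\|g\|^2&=\langle v,\bar g\rangle+\langle u,g-\bar g\rangle+\langle v-u,g-\bar g\rangle\\&\le\|v^{\le1}\|\,\|g\|+\Gamma(u)+2\|(v-u)^{\le t+1}\|.\end{aligned}$$
Bound the first product by $\frac12(\|v^{\le1}\|^2+\|g\|^2)$ and use $\|v-g\|^2=\|v\|^2-\|g\|^2$. This gives the first claim.

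The second claim follows from the hybrid argument of O'Donnell et al. (2005). Let $\mathbf s^j$ be $\mathbf s$ with the first $j$ queried coordinates resampled, with no further change once the path ends. Condition on the first $j-1$ answers. If there is a next query $i$, it is now determined. The vector $\mathbf s^{j-1}$ still has the original product law, and $\mathbf s^j$ resamples its coordinate $i$. So $\mathbb E|u(\mathbf s^{j-1})-u(\mathbf s^j)|\le\beta(u)$. Summing over $j\le t$ and using $|u(\mathbf s)-u(\mathbf s')|\le2$ completes the proof. $\square$

### A.4 The Local-to-Global Theorem

Let $\mathrm{loc}^{(t)}(f)$ be defined like $\mathrm{loc}_N(f)$, but over binary trees of depth at most $t$. Fix an integer $t\ge1$, an admissible pair $(m,r)$ and $\delta\in(0,1)$. Put
$$\eta=\frac{\delta^2}{64(t+2)},\qquad \tau=\eta^{\,r(m+1)/(m-r)} .$$

For $f:\Omega\to[-1,1]$, let $h$ be the model with $\hat h(\mathbf a)=(1-\eta)^{|\mathbf a|}\hat f(\mathbf a)$. It is the average of $f$ after resampling each feature with probability $\eta$, so $|h|\le1$. Let $\Delta_i=h-\mathbb E_{z_i}h$, and define the *noisy influences*
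$$I_i(f)=\|\Delta_i\|^2=\sum_{\mathbf a:\,a_i\ne0}(1-\eta)^{2|\mathbf a|}\hat f(\mathbf a)^2 .$$
Since $n(1-\eta)^{2n}\le1/\eta$ for all $n\ge0$, we have $\sum_iI_i(f)\le1/\eta$. Call $f$ *regular* if $I_i(f)\le\tau$ for all $i$.

**Lemma A.4 (Regular Models).** *If $f$ is regular, then $\mathrm{loc}^{(t)}(f)\ge\theta^2\|f^{\ge2}\|^2-2\delta$.*

*Proof.* Let $v=v^f$ and $u=v^h$. We bound the two error terms of Lemma A.3.

First, $\widehat{(f-h)}(\mathbf a)^2\le\eta|\mathbf a|\,\hat f(\mathbf a)^2$. Lemma A.1 and $\theta\ge\frac14$ give
$$\mathbb E\|(v-u)^{\le t+1}\|^2\le4\eta(t+2)=\delta^2/16 .$$

Second, $\mathbb E_{z_i}h$ does not depend on $s_i$, so $\beta(u)\le2\max_iK|\Delta_i|$. Since $|\Delta_i|\le2$ and $r\ge2$, we have $\mathbb E|\Delta_i|^r\le2^rI_i(f)$. By (4),
$$\mathbb E\,\beta(u)^m\le2^m\sum_i\|\Delta_i\|_r^m\le4^m\sum_iI_i(f)^{m/r}\le\frac{4^m\tau^{(m-r)/r}}{\eta}=(4\eta)^m .$$
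Thus $\mathbb E\,\beta(u)\le4\eta$.

Apply Lemma A.3 to the best tree for each $(\mathbf x,\mathbf y)$ and take expectations. By Jensen's inequality and Lemma A.1,
$$\mathrm{loc}^{(t)}(f)\ge\theta^2\|f^{\ge2}\|^2-\delta-2\sqrt{8t\eta}\ge\theta^2\|f^{\ge2}\|^2-2\delta.\qquad\square$$

*Proof of Theorem 3.1.*

*Step 1: truncating the local trees.* A binary tree with at most $N$ leaves has at most $N$ nodes at depth $t$, each of probability at most $\rho^t$. Replace the internal nodes at that depth by leaves labelled $0$. Since $|v^f|\le1$,
$$\mathrm{loc}^{(t)}(f)\le\mathrm{loc}_N(f)+N\rho^t.\tag{6}$$
We take $t=\lceil\log_{1/\rho}(N/\delta)\rceil$, so that $N\rho^t\le\delta$.

*Step 2: building the global tree.* Let $\Phi(f)=\|h\|^2\in[0,1]$. Fixing feature $i$ to a random value removes one factor $(1-\eta)^2$ from every term with $a_i\ne0$. Hence
$$\mathbb E_{z_i}\Phi(f|_{z_i})=\Phi(f)+\big((1-\eta)^{-2}-1\big)I_i(f)\ge\Phi(f)+\eta I_i(f).$$
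Grow a tree on $\mathbf z$ as follows. At a node whose restricted model is not regular, query a feature of noisy influence greater than $\tau$. Stop at regular nodes, or at depth $D_0=\lceil1/(\eta\tau\delta)\rceil$.

Every query raises the conditional expectation of $\Phi$ by at least $\eta\tau$. The expected number of queries is therefore at most $1/(\eta\tau)$. By Markov's inequality, the leaf $L$ containing $\mathbf z$ is irregular with probability at most $\delta$.

Write $f_L$ for the restricted model on the remaining features. Let $T$ be the additive tree that carries $f_L^{\le1}$ on leaf $L$.

*Step 3: the leaves inherit the local error.* We claim that
$$\mathbb E_L\,\mathrm{loc}^{(t)}(f_L)\le\mathrm{loc}^{(t)}(f).\tag{7}$$
For each $(\mathbf x,\mathbf y)$, fix a minimiser $g$ in the definition of $\mathrm{loc}^{(t)}(f)$. Consider a leaf $L$ that fixes the features in $Q\subseteq[d]$. The event $\mathbf z\in L$ depends only on $(\mathbf x_Q,\mathbf y_Q,\mathbf s_Q)$.

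Condition on any value of this triple that leads to $L$. The other coordinates keep their original law, and $v^f(\mathbf s_Q,\cdot)$ is the game of $f_L$. Moreover, $g(\mathbf s_Q,\cdot)$ is affine on the leaves of a tree of depth at most $t$. The conditional mean of $(v^f-g)^2$ is thus at least $\mathrm{loc}^{(t)}(f_L)$. Averaging proves (7).

*Step 4: error and depth.* Apply Lemma A.4 on regular leaves, and use $\|f_L^{\ge2}\|^2\le1$ on the others. With (6), (7) and $\theta^{-2}\le16$,
$$\|f-T\|^2=\mathbb E_L\|f_L^{\ge2}\|^2\le\delta+\theta^{-2}\big(\mathrm{loc}^{(t)}(f)+2\delta\big)\le\theta^{-2}\,\mathrm{loc}_N(f)+49\delta .$$
The depth satisfies
$$D_0\le\frac1{\eta^2\tau}=\Big(\frac{64(t+2)}{\delta^2}\Big)^{2+r(m+1)/(m-r)} .$$
Use Lemma A.2 with $\ell'=\max(\ell,162)$ and $m=\lfloor\sqrt{\ell'/2}\rfloor\ge9$. Since $\ell\ge1$, the exponent is
$$2+\ell'\,\frac{m+1}{m-5}\le\ell+C\sqrt\ell .$$
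Replacing $\delta$ by $\delta/49$ proves the main bound.

*Item 1.* The pair $(m,r)=(3,2)$ gives the exponent $10$.

*Item 2.* Given a partition into at most $N$ subcubes, call a piece *short* if it fixes at most $t$ coordinates. The other pieces have total probability at most $N\rho^t\le\delta$.

We use the standard simulation of certificates by trees (Blum & Impagliazzo, 1987). In each round, pick a short piece consistent with the answers so far and query its remaining fixed coordinates. Stop if $\mathbf s$ lies in it, or if no consistent short piece is left.

Any other consistent short piece is disjoint from the chosen one, so the two conflict on a coordinate that was unqueried before the round. Each round therefore queries a new fixed coordinate of every short piece that remains consistent. After at most $t$ rounds, the current subcube lies inside a short piece or meets none.

Use the piece's affine function in the first case and $0$ in the second. This gives $\mathrm{loc}^{(t^2)}(f)\le\mathrm{loc}_N(f)+\delta$. Steps 2 to 4 now apply with $t^2$ in place of $t$.

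*Item 3.* For fixed $(\mathbf x,\mathbf y)$, a query to $z_i$ is answered by querying $s_i$. An additive leaf function is affine in $\mathbf s$. So $v^T$ has an exact tree DAP of depth at most $D$, and (1) gives the inequality. $\square$

### A.5 Certificates

*Proof of Corollary 3.2.* For item 1, take $p=\frac12$. The midpoint of the enclosure is within $\varepsilon/2$ of the game, so $\mathrm{loc}_N(f)\le\varepsilon^2/4$. Apply Theorem 3.1.

For item 2, recall that the SII of a set $S$ is a linear form $\sum_{\mathbf s}c_S(\mathbf s)v(\mathbf s)$. Let $j$ be the number of players of $\mathbf s$ outside $S$, and $|\mathbf s|$ its total number of players. The integral form of the Shapley weights (cf. Owen, 1972) gives
$$|c_S(\mathbf s)|=\int_0^1p^{\,j}(1-p)^{d-|S|-j}\,dp\ \ge\ \int_0^1p^{|\mathbf s|}(1-p)^{d-|\mathbf s|}\,dp .$$
The values of a game can be chosen independently within the enclosure. Any derived interval therefore has width at least
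$$\sum_{\mathbf s}|c_S(\mathbf s)|\,\omega(\mathbf s)\ge\int_0^1\mathbb E_{\mathbf s}\,\omega\;dp .$$
Averaging over $(\mathbf x,\mathbf y)$, we find $p\in[\frac14,\frac34]$ with $\mathbb E_{\mathbf x,\mathbf y,\mathbf s}\,\omega\le2\varepsilon$. Fix this $p$.

On one piece, $\omega$ is non-negative and affine. Hence
$$\omega=\omega_{\min}+\sum_ic_i\mathbb 1[s_i=b_i]$$
for some $c_i\ge0$ and bits $b_i$. Its conditional mean $\bar\omega$ is thus at least $\frac14\max\omega$. The midpoint has conditional squared error at most $\frac14\bar\omega\max\omega\le\bar\omega^2$, and the zero function has error at most $1$. The better of the two has error at most $\min(\bar\omega^2,1)\le\bar\omega$.

It follows that $\mathrm{loc}_N(f)\le2\varepsilon$. Theorem 3.1 applies with $\pi=\mu$, $\theta^{-2}\le16$ and $\ell\le\log_{4/3}q$.

For the marginal value function, the gap is the average of the per-baseline gaps on a common partition. So for this $p$, some background point has expected gap at most $2\varepsilon$. That point and $\mathbf x$ are independent samples from $\mu$, and the same argument applies. The partition may depend on the other background points, because $\mathrm{loc}_N$ minimises over all trees. $\square$

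### A.6 Optimality

*Proof of Theorem 4.1, item 1.* Divide the features into $M=q^k$ blocks of size $k$. Let $f$ indicate that some block is all zero:
$$f(\mathbf z)=1-\mathrm{ReLU}\Big(1-\sum_{\text{blocks }B}\mathrm{ReLU}\Big(1-\sum_{i\in B}z_i\Big)\Big).$$

*Local error.* Call a block *live* if $x_i=0$ or $y_i=0$ for each of its features. The game depends only on players in live blocks. The expected number of live blocks is
$$M(2/q-1/q^2)^k=(2-1/q)^k .$$
With probability at least $1-1/k$, the live blocks thus contain at most $k^2(2-1/q)^k$ players. Splitting on all of them is exact. In the remaining cases, we use $g=0$. Hence $\mathrm{loc}_N(f)\le1/k$.

*Global error.* Let $T$ be an additive tree of depth at most $M/100$. Call a block *touched* if the path of $\mathbf z$ queries one of its features. At the moment a block is first touched, it is all zero with conditional probability $1/M$. So some touched block is all zero with probability at most $1/100$. If $f'$ indicates that some untouched block is all zero, then $\|f-f'\|\le1/10$.

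On each leaf, $f'$ is a tribes function on $M'\in[0.99M,M]$ independent uniform blocks. It vanishes with probability $(1-1/M)^{M'}$, so its variance is at least $0.23$ for large $k$.

Conditioning on one feature changes the mean of $f'$ by at most $q^{1-k}$. The squared norm of its degree-one part is therefore at most $kMq^{2-2k}$, which tends to $0$. For large $k$, on every leaf, $f'$ has squared distance at least $0.22$ from all additive functions. Thus
$$\|f-T\|\ge\sqrt{0.22}-0.1>1/3 .$$

Finally, if $\sigma<\log q/\log(2-1/q)$, then $(\log N)^\sigma=o(q^k)$. Since $4/k+\delta<1/9$ for $\delta=1/20$ and large $k$, Theorem 3.1 fails with exponent $\sigma$. $\square$

*Proof of Theorem 4.1, item 2.* Let $A=d^{-1/2}\sum_iz_i$ and $R\ge1$. Put $P=A^2/R$ and $f=\min(P,1)$. Since $\mathbb EA^8\le105$,
$$\|f-P\|\le\|A^4\|/R^2\le11/R^2 .$$
The function $P$ has degree two, and $\|P^{\ge2}\|=\sqrt{2(1-1/d)}/R$. For uniform bits, $\theta_{i,1}=\frac12$, so (3) gives $\mathrm{loc}_1(P)=\frac14\|P^{\ge2}\|^2$. By (1),
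$$\sqrt{\mathrm{loc}_1(f)}\le\frac{\sqrt2}{2R}+\frac{11}{R^2}.$$

On bits, additive functions are affine. We may thus apply Lemma A.3 on the data cube itself, with $u=v=f$. The function $f$ is $2$-Lipschitz in $A$, so $\beta(f)\le4/\sqrt d$. For fixed $D$ and $R\ge8$, as $d\to\infty$,
$$\mathrm{tree}_D(f)\ge\|f^{\ge2}\|^2-o(1)\ge\Big(\frac{\sqrt2}{R}-\frac{11}{R^2}\Big)^2-o(1).$$
The ratio of the two squared bounds tends to $4$ as $R\to\infty$. Given $c<4$, choose $R$ large, then $\delta$ small, and finally $d$ large in terms of $D$. $\square$

### A.7 Training

*Proof of Corollary 5.1.* Taking midpoints gives $\mathrm{loc}_N(F)\le\varepsilon^2/4$. By (1),
$$\mathrm{loc}_N(f^*)\le(\xi+\varepsilon/2)^2 .\tag{8}$$
Apply Theorem 3.1 to the bounded function $f^*$. This proves the first claim, and with it the implication from statement 1 to statement 2. The reverse implication is item 3 of Theorem 3.1. $\square$

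*Proof of Proposition 5.2.* Take $p=\frac12$, and write $f^*=\varphi(A)$, where $\varphi:\mathbb R\to[0,1]$ is $1$-Lipschitz and not affine.

By symmetry, $(f^*)^{\le1}=\mathbb Ef^*+\mathbb E[f^*A]\,A$. By the central limit theorem, $\|(f^*)^{\ge2}\|^2$ therefore converges to the squared distance from $\varphi$ to affine functions under the standard Gaussian measure. Call this limit $c_0>0$.

Fix $(\mathbf x,\mathbf y)$ and a tree of depth at most $t$, and let $v=v^{f^*}$. Then
$$|v(\mathbf s)-v(\mathbf s')|\le d^{-1/2}\Big|\sum_{i\text{ queried}}(x_i-y_i)(s_i-s_i')\Big| .$$
Taken in query order, the summands are martingale differences with conditional second moment at most $2$. Hence $\Gamma(v)^2\le2t/d$. Lemma A.3 with $u=v$, Lemma A.1 and (6) give
$$\mathrm{loc}_N(f^*)\ge\frac{c_0}{4}-o(1)-2\sqrt{2t/d}-N2^{-t}.$$

Suppose $N<2^{cd}$, and take $t=\lceil2cd\rceil$. The right-hand side is then at least $c_0/4-4\sqrt c-o(1)$. On the other hand, (8) gives $\mathrm{loc}_N(f^*)\le9c^2/4$. For a sufficiently small constant $c$ and all large $d$, this is a contradiction. $\square$
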